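\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Exact regret in an ergodic market making model]{Exact logarithmic regret in the ergodic Avellaneda--Stoikov market making model}
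\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to an additive constant, the regret of learning in the ergodic Avellaneda--Stoikov market making model. Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet proved a bound of order $\ln^2T$ for a maximum-likelihood algorithm that learns the price sensitivity $\kappa$, and asked whether it is optimal. We show that the regret of their algorithm is $\Gamma\ln T+\Gamma_0+O(T^{-1/2})$. The coefficient is explicit and satisfies $0.09<\kappa\Gamma<1.31$, regardless of the arrival rates, the risk aversion and the inventory limits. No quoting strategy does better by more than a constant throughout an interval of parameters, and none has a smaller leading coefficient outside a null set. The expansion and the lower bounds extend to unequal bid and ask sensitivities, to unknown arrival rates, and to a market maker who observes only their own fills.
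\end{abstract}

\keywords{Regret, Adaptive control, Ergodic control, Market making, Van Trees inequality}
\subjclass[2020]{Primary 93E35; Secondary 93C40, 62F12, 91G80}
\maketitle

\section{Introduction}

A market maker earns the spread between their quotes and pays for it by holding inventory. Where the quotes should sit depends on how fast the chance of a fill decays with the distance from the mid price, and this has to be estimated while trading. In the model of Avellaneda and Stoikov~\cite{AS} the decay is exponential with rate $\kappa$. Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet~\cite{CSST} studied the long-run average version of the model with $\kappa$ unknown. Their main result \cite[Theorem~17]{CSST} is that quoting according to a regularised maximum-likelihood estimate gives regret $O(\ln^2T)$. They left the optimal order open.

In this paper we find the optimal order, which is $\ln T$, and the optimal coefficient. The rest of the introduction describes the problem, earlier work and our contributions. Section~\ref{sec:main} contains the precise statements, Section~\ref{sec:examples} gives examples, and the longer proofs are in Appendix~\ref{app}.

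\subsection*{The ergodic Avellaneda--Stoikov model}
The market maker posts an ask and a bid at depths $\delta^+_t$ and $\delta^-_t$ from a mid price, which is an independent Brownian martingale. The fills are counted by processes $N^\pm$ with intensities $\lambda^\pm e^{-\kappa^\pm\delta^\pm_t}$. The inventory $Q_t=q_0+N^-_t-N^+_t$ is kept between integer limits $\underline q<0<\bar q$ and is penalised at rate $\phi Q_t^2$, where $\phi\ge0$. The expected marked-to-market profit, net of the penalty, accrues at rate
\[
f(q,\delta)=\delta^+\lambda^+e^{-\kappa^+\delta^+}+\delta^-\lambda^-e^{-\kappa^-\delta^-}-\phi q^2 .
\]
We write $\gamma$ for the best long-run average of $f$ when the parameters are known.

\subsection*{Online learning and regret}
Let $\theta$ collect the unknown parameters. As in \cite[Definition~13]{CSST}, the regret of a strategy $\delta$ is
\begin{equation}\label{regret}
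\cR^\delta_\theta(T)=\gamma(\theta)T-\E_\theta\int_0^Tf(Q_t,\delta_t)\dd t .
\end{equation}
In~\cite{CSST} the rates $\lambda^\pm$ are known, $\theta=\kappa^+=\kappa^-$, and the market maker sees every market order and whether it filled their quote. We treat this case, and also allow all four of $\lambda^\pm,\kappa^\pm$ to be unknown and the other market orders to be hidden.

\subsection*{Existing literature}
We know of no improvement of the bound in~\cite{CSST}, and of no lower bound for this model. Related results come from three areas.

The first is dynamic pricing. Broder and Rusmevichientong~\cite{BR} show that greedy maximum-likelihood pricing has regret of the optimal order $\ln T$ when every price is informative, while the order is $\sqrt T$ in general. Den Boer and Zwart~\cite{dBZ} observe that finite inventories make the optimal price vary enough to identify the demand. For repeated selling seasons they prove an upper bound of order $\ln^2T$ and a lower bound of order $\ln T$. The same mechanism lies behind our result for a market maker who sees only fills.

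The second is adaptive control. The decomposition of regret into Bellman gaps goes back to Mandl~\cite{Mandl}, and sharp logarithmic regret in linear regression models to Lai~\cite{Lai}. Lower bounds based on the van Trees inequality~\cite{GL} are given in \cite{BR} for pricing and in \cite{ZS,Liu} for linear-quadratic control. Lower bounds that hold for almost every parameter originate in coding and prediction, with Rissanen~\cite{Ris} and, in pathwise form, Ploberger and Phillips~\cite{PP}. In continuous time, logarithmic regret is obtained by Gao and Zhou~\cite{GZ} for finite Markov decision processes and by Ankirchner et al.~\cite{ACK} for a controlled Brownian motion.

The third is learning to trade. Lee~\cite{Lee} obtains logarithmic regret for trading under transaction costs, with a coefficient of the same trace form as ours. There the observations do not depend on the trading, and the coefficient belongs to the particular policies studied. Discrete-time market making with nonparametric valuations~\cite{CB,MRS} is a different problem, with polynomial regret.

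\subsection*{Our contributions}
First, we show that the regret of the algorithm of~\cite{CSST}, unchanged, is $\Gamma\ln T+\Gamma_0+O(T^{-1/2})$ (Theorem~\ref{thm:upper}). We give a formula for $\Gamma$ and bound $\kappa\Gamma$ above and below by absolute constants (Theorem~\ref{thm:constant}). The dependence of the regret on the model parameters was examined only numerically in~\cite{CSST}.

Second, we prove a lower bound for arbitrary quoting strategies which matches this expansion up to $O(1)$ (Theorem~\ref{thm:lower}). So deliberate exploration can gain at most a bounded amount. The proof uses a van Trees inequality whose weight depends on the loss accumulated so far. It also gives an almost sure lower bound at almost every parameter.

Third, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\kappa^+\neq\kappa^-$, a case raised as a difficulty in \cite[Remark~16]{CSST}. They also hold with unknown arrival rates, and with fills as the only observations.

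\section{Main results}\label{sec:main}

Let $\Omega^Q=\{\underline q,\dots,\bar q\}$. We identify the sides $s\in\{+,-\}$ with $\pm1$, so a fill on side $s$ moves the inventory from $q$ to $q-s$. Side $s$ is \emph{open} at $q$ if $q-s\in\Omega^Q$. A sum $\sum_s$ runs over the open sides, and $\sum_{s=\pm}$ over both.

The unknown parameter $\theta$ lies in a known compact convex set $\Theta\subset\R^d$ with non-empty interior. We assume that the map
\[
\theta\mapsto(\ln\lambda^+,\ln\lambda^-,\kappa^+,\kappa^-)
\]
is affine and injective, and that $\kappa^\pm>0$ on $\Theta$. Put $a_s=\nabla\ln\lambda^s$ and $k_s=\nabla\kappa^s$, where $\nabla$ is the gradient in $\theta$. These are constant vectors which together span $\R^d$. Let $\Lambda^s_\theta(x)=\lambda^se^{-\kappa^sx}$. We consider two kinds of observation.
\begin{itemize}
\item[(M)] \emph{Market orders.} Depths lie in $[\delta_{\min},\infty]$ with $\delta_{\min}=0$. The market maker sees the fills $N^s$, of intensity $\Lambda^s_\theta(\delta^s_t)$, and the market orders $\bar N^s$ that miss the quote, of intensity $\lambda^s-\Lambda^s_\theta(\delta^s_t)$. This is the information used by the estimator of~\cite{CSST}.
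\item[(F)] \emph{Fills only.} Depths lie in $[\delta_{\min},\infty]$ for a fixed $\delta_{\min}\in\R$, and only $N^\pm$ are seen.
\end{itemize}
In both cases we denote the observed counting processes by $N^j$ and their intensities by $\nu^j_\theta(\delta_t)$. Functions of a depth are extended to $0$ and $\infty$ by continuity.

Let $(\cF_t)$ be generated by the $N^j$ and by an independent random seed whose law does not depend on $\theta$. The seed may include the mid price. A \emph{strategy} is an $(\cF_t)$-predictable process $\delta$ with values in $[\delta_{\min},\infty]^2$, not depending on $\theta$, such that $\delta^s_t=\infty$ when side $s$ is closed at $Q_{t-}$. The resulting law is $\PP_\theta$, and $\|\cdot\|_p$ is the norm of $L^p(\PP_\theta)$. We write $Q_t$ for $Q_{t-}$ inside time integrals and expectations.

The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on the fixed data of the model and of the algorithm, and on a moment order $p$. They do not depend on time, on $\theta$ or on the strategy. We often omit the subscript $\theta$.

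\subsection{The ergodic market making model}

The ergodic Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
\gamma=\sum_s\frac{\lambda^s}{e\kappa^s}\exp\big(\kappa^s(v(q-s)-v(q))\big)-\phi q^2,\qquad q\in\Omega^Q .
\end{equation}
The associated depths and fill rates on open sides are
\begin{equation}\label{psi}
\psi^s_\theta(q)=\frac1{\kappa^s}+v(q)-v(q-s),\qquad r^s_\theta(q)=\Lambda^s_\theta(\psi^s_\theta(q)).
\end{equation}
On a closed side, $\psi^s_\theta(q)=\infty$ and $r^s_\theta(q)=0$. Existence and uniqueness for such equations are known from Gu\'eant and Manziuk~\cite{GM}. Appendix~\ref{app:hjb} contains a short proof of all that we need.

\begin{proposition}\label{prop:hjb}
Whenever $\kappa^\pm>0$, equation~\eqref{hjb} has a unique solution $(\gamma,v)$ with $v(0)=0$, and this solution is smooth in $\theta$. Each of $\psi^+_\theta$ and $\psi^-_\theta$ takes at least two different finite values.
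\end{proposition}

\begin{assumption}\label{ass}
The optimal depths are feasible: $\psi^s_\theta(q)>\delta_{\min}$ for all $\theta\in\Theta$ and all $q,s$.
\end{assumption}

This assumption is in force from now on. We fix an interval $[\underline\delta,\bar\delta]\subset(\delta_{\min},\infty)$ whose interior contains all finite $\psi^s_\theta(q)$, $\theta\in\Theta$.

\begin{remark}\label{rem:ass}
Under (F), Assumption~\ref{ass} holds for any $\Theta$ once $\delta_{\min}$ is low enough. Under (M), it says that the optimal fill probabilities are less than one. The same condition is used in \cite[Remark~15 and Proposition~32]{CSST}. When $\kappa^\pm=\kappa$, it follows from~\eqref{rsum} below that it holds if
\[
2e^{-1}\sqrt{\lambda^+\lambda^-}+\kappa\phi\max(\underline q^2,\bar q^2)<\min(\lambda^+,\lambda^-)\quad\text{on }\Theta .
\]
This covers the main regret experiment of~\cite{CSST}, where $\lambda^\pm=0.4$, $\phi=10^{-6}$, $\bar q=-\underline q=30$ and $\kappa\le100$.
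\end{remark}

Under $\psi_\theta$ the inventory is an irreducible birth--death chain with rates $r^\pm_\theta$. Let $\cL_\theta$ be its generator and $\pi_\theta$ its invariant law. Put $g(x)=1-(1+x)e^{-x}\ge0$. For any strategy, define the loss rate and the accumulated loss by
\begin{equation}\label{loss}
d_t=\sum_s\frac{r^s(Q_{t-})}{\kappa^s}\,g\Big(\kappa^s\big(\delta^s_t-\psi^s(Q_{t-})\big)\Big),\qquad D_T=\int_0^Td_t\dd t .
\end{equation}
Mandl's decomposition~\cite{Mandl} takes the following form. It shows in particular that $\gamma$ is the optimal average reward and that $\psi_\theta$ attains it.

\begin{lemma}\label{lem:identity}
For every strategy, $\cR^\delta_\theta(T)=\E_\theta D_T+\E_\theta v(Q_T)-v(q_0)$.
\end{lemma}
\begin{proof}
By \eqref{hjb} and \eqref{psi}, $\gamma=\sum_sr^s(q)/\kappa^s-\phi q^2$. Hence
\[
\gamma-f(q,\delta)-\sum_s\Lambda^s(\delta^s)\big(v(q-s)-v(q)\big)
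=\sum_s\Big[\frac{r^s(q)}{\kappa^s}-\Lambda^s(\delta^s)\Big(\delta^s-\psi^s(q)+\frac1{\kappa^s}\Big)\Big].
\]
At $(q,\delta)=(Q_{t-},\delta_t)$ the right side is $d_t$. Integrate and apply Dynkin's formula to $v(Q_t)$.
\end{proof}

\subsection{Learning and regret}

The log-likelihood of the observations up to time $t$ is
\[
\ell_t(\theta)=\sum_j\Big(\int_0^t\ln\nu^j_\theta(\delta_u)\dd N^j_u-\int_0^t\nu^j_\theta(\delta_u)\dd u\Big).
\]
The intensities are bounded and their zero sets do not depend on $\theta$. So the laws $\PP_\theta$ are equivalent on $\cF_t$, with $\mathrm d\PP_\theta/\mathrm d\PP_{\theta'}=\exp(\ell_t(\theta)-\ell_t(\theta'))$; see \cite[Chapter~VI]{Bre}. With $x^{\otimes2}=xx^\top$, the Fisher information per unit time at depths $\delta$ is
\begin{equation}\label{inforate}
i_\theta(\delta)=\sum_j\nu^j_\theta(\delta)\big(\nabla\ln\nu^j_\theta(\delta)\big)^{\otimes2}=
\begin{cases}
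\displaystyle\sum_{s=\pm}\lambda^s\Big(a_s^{\otimes2}+\frac{(\delta^s)^2}{e^{\kappa^s\delta^s}-1}\,k_s^{\otimes2}\Big)&\text{under (M)},\\[3mm]
\displaystyle\sum_{s=\pm}\Lambda^s_\theta(\delta^s)\,(a_s-\delta^sk_s)^{\otimes2}&\text{under (F)}.
\end{cases}
\end{equation}
Under (F) a single depth cannot separate $\lambda^s$ from $\kappa^s$. The variation of the quotes with the inventory does separate them.

\begin{lemma}\label{lem:ident}
For all $\theta,\theta'\in\Theta$ we have $\sum_qi_\theta(\psi_{\theta'}(q))\succeq c\,\Id$. Under \textup{(M)}, also $i_\theta(\delta)\succeq c\,\Id$ for all $\delta\in[\underline\delta,\bar\delta]^2$.
\end{lemma}
\begin{proof}
By compactness it suffices to show that the matrices are non-singular. Let $x$ be in the kernel. Under (M), \eqref{inforate} gives $a_s\cdot x=k_s\cdot x=0$ for both $s$. Under (F), it gives $a_s\cdot x=\psi^s_{\theta'}(q)\,k_s\cdot x$ whenever $s$ is open at $q$, and the same conclusion follows from Proposition~\ref{prop:hjb}. Thus $x=0$.
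\end{proof}

Let $w^s(q)=\kappa^sr^s(q)$ and $H_q=\sum_sw^s(q)(\nabla\psi^s(q))^{\otimes2}$. We define
\begin{equation}\label{Gamma}
I(\theta)=\sum_q\pi_\theta(q)\,i_\theta(\psi_\theta(q)),\qquad H(\theta)=\sum_q\pi_\theta(q)H_q,\qquad
\Gamma(\theta)=\tfrac12\tr\big(H(\theta)I(\theta)^{-1}\big).
\end{equation}
By Lemma~\ref{lem:ident}, $I(\theta)\succeq c\,\Id$, so $\Gamma$ is smooth. Since $\psi^+(q)+\psi^-(q-1)=1/\kappa^++1/\kappa^-$, we have $\Gamma(\theta)>0$ whenever $\nabla(1/\kappa^++1/\kappa^-)\neq0$.

\subsubsection*{The learning algorithm}
Algorithm~\ref{alg} quotes as if the latest estimate were the true parameter. We write $\hat\theta_t$ for the estimate in use at time $t$ and $\hat\delta$ for the resulting strategy.

\begin{algorithm}[ht]
\caption{Maximum-likelihood market making}\label{alg}
\begin{algorithmic}
\Require An initial guess $\hat\theta_0\in\Theta$ and a regulariser $R\in C^1(\Theta)$, possibly zero. The update times are $1,2,3,\dots$ Under (M) they may instead be the arrival times of market orders.
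\State Set $\hat\theta=\hat\theta_0$. At every time $t$, quote $\psi_{\hat\theta}(Q_{t-})$.
\For{each update time $\tau$}
\State Just after $\tau$, replace $\hat\theta$ by a measurably chosen maximiser of $\ell_\tau+R$ over $\Theta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:same}
Algorithm~1 of~\cite{CSST} is the special case with observations (M), known $\lambda^\pm$, $\theta=\kappa^\pm\in[\underline K,\bar K]$, updates at market orders, and $R(\kappa)=-\kappa\delta_0+\ln(1-e^{-\kappa\delta_0})$. Indeed, it maximises a concave function that equals $\ell_\tau+R$ on $(0,\bar K]$ up to a constant, and then truncates the maximiser to $[\underline K,\bar K]$. By concavity, this gives the maximiser of $\ell_\tau+R$ over $[\underline K,\bar K]$.
\end{remark}

\subsubsection*{Regret bounds}
Our first theorem replaces the bound $C_1\ln^2T+C_2$ of \cite[Theorem~17]{CSST}.

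\begin{theorem}[Regret of the algorithm]\label{thm:upper}
Under either \textup{(M)} or \textup{(F)}, Algorithm~\ref{alg} satisfies $\cR^{\hat\delta}_\theta(T)\le C(1+\ln T)$ for all $\theta\in\Theta$ and $T\ge1$. For $\theta$ in the interior of $\Theta$ there is a constant $\Gamma_0(\theta)$ such that
\[
\cR^{\hat\delta}_\theta(T)=\Gamma(\theta)\ln T+\Gamma_0(\theta)+O(T^{-1/2}),\qquad T\ge1 .
\]
On compact subsets of the interior, $\Gamma_0$ is bounded and the remainder is uniform.
\end{theorem}

By a \emph{prior} we mean a $C^1$ probability density $\rho$, compactly supported in the interior of $\Theta$, with $\mathcal J(\rho)=\int_{\{\rho>0\}}|\nabla\rho|^2/\rho\dd\theta<\infty$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Under either \textup{(M)} or \textup{(F)}, the following hold for every strategy $\delta$.
\begin{enumerate}[(i)]
\item For every prior $\rho$ and every $T\ge1$,
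\[
\int\big(\cR^\delta_\theta(T)-\Gamma(\theta)\ln T\big)\rho(\theta)\dd\theta\ge-C\big(1+\mathcal J(\rho)\big),
\]
where $C$ does not depend on $\delta$, $\rho$ or $T$.
\item For Lebesgue-almost every $\theta\in\Theta$,
\[
\liminf_{T\to\infty}\frac{D_T}{\ln T}\ge\Gamma(\theta)\quad\PP_\theta\text{-a.s.},\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{\cR^\delta_\theta(T)}{\ln T}\ge\Gamma(\theta).
\]
\end{enumerate}
\end{theorem}

Together the two theorems show that, for every closed ball $B$ of positive radius in the interior of $\Theta$,
\[
\sup_{T\ge1}\Big|\inf_\delta\sup_{\theta\in B}\big(\cR^\delta_\theta(T)-\Gamma(\theta)\ln T\big)\Big|<\infty .
\]
The strategies in the infimum may depend on $T$ and $B$, while Algorithm~\ref{alg} uses neither. The null set in (ii) cannot be removed, since always quoting $\psi_{\theta'}$ gives bounded regret at $\theta'$.

Now suppose that $\lambda^\pm$ are known and $\theta=\kappa^+=\kappa^-=\kappa$. Let $\alpha=\sqrt{\lambda^+\lambda^-}/e$. Let $A$ be the symmetric tridiagonal matrix indexed by $\Omega^Q$ with diagonal entries $-\kappa\phi q^2$ and off-diagonal entries $\alpha$. Let $\mu$ be its largest eigenvalue and $\varphi$ the corresponding positive unit eigenvector. For $\underline q<q\le\bar q$, put
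\[
m_q=\alpha\varphi_q\varphi_{q-1},\qquad
x_q=\frac12\ln\frac{\lambda^+}{\lambda^-}+\ln\frac{\varphi_q}{\varphi_{q-1}},\qquad
y_q=-\frac{\kappa\phi}{m_q}\sum_{l\ge q}\varphi_l^2\Big(l^2-\sum_{n}\varphi_n^2n^2\Big).
\]
Write $\langle\cdot\rangle$ for the average over these $q$ with weights proportional to $m_q$.

\begin{theorem}[The coefficient]\label{thm:constant}
In this setting,
\[
\Gamma(\kappa)=\frac1{2\kappa}\,\frac{1+\langle(x-y)^2\rangle}{\langle\iota(x)\rangle},\qquad
\iota(x)=\begin{cases}\dfrac12\Big(\dfrac{(1+x)^2}{1-e^{-1-x}}+\dfrac{(1-x)^2}{1-e^{-1+x}}\Big)&\text{under \textup{(M)}},\\[3mm]1+x^2&\text{under \textup{(F)}}.\end{cases}
\]
Moreover $|y_q|\le1$ for all $q$, and in both cases
\[
\frac{3-\sqrt5}{8\kappa}\le\Gamma(\kappa)\le\frac{3+\sqrt5}{4\kappa}.
\]
\end{theorem}

Theorem~\ref{thm:constant} is proved in Appendix~\ref{app:constant}. We prove Theorems~\ref{thm:upper} and~\ref{thm:lower} in four steps.

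\subsubsection*{Step 1: The performance gap}
The loss rate is quadratic only near the optimal depths, so we clip the quotes. Let $\Pi$ be the projection onto $[\underline\delta,\bar\delta]$. Define the quoting error by $e^s_t=\Pi(\delta^s_t)-\psi^s_\theta(Q_{t-})$ on open sides and $e^s_t=0$ on a closed side. Put
\[
\tilde d_t=\sum_s\frac{r^s(Q_{t-})}{\kappa^s}g(\kappa^se^s_t),\qquad\tilde D_T=\int_0^T\tilde d_t\dd t .
\]
As $g'(x)=xe^{-x}$, we have $\tilde d_t\le d_t$, with equality for Algorithm~\ref{alg}. As $e_t$ is bounded, we also have
\begin{equation}\label{gap}
\tilde d_t\ge c|e_t|^2,\qquad\tilde d_t=\frac12\sum_sw^s(Q_{t-})(e^s_t)^2+O(|e_t|^3),\qquad|\nabla\tilde d_t|\le C|e_t|,\qquad|\nabla^2\tilde d_t|\le C .
\end{equation}
Here and below, random quantities are differentiated in $\theta$ with the observed path and the seed held fixed. Finally,
\begin{equation}\label{lip}
|\Lambda^s(\delta^s_t)-r^s(Q_{t-})|+|i(\delta_t)-i(\psi(Q_{t-}))|\le C|e_t| .
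\end{equation}
If no open depth is clipped, this follows from smoothness. Otherwise $|e_t|\ge c$, and the left side is bounded.

\subsubsection*{Step 2: The score and the estimator}
Let $G_t=\nabla\ell_t(\theta)$ be the score and $J_t=J_t(\theta)=-\nabla^2\ell_t(\theta)$ the observed information. The next three results are proved in Appendices~\ref{app:score}--\ref{app:decouple}.

\begin{lemma}\label{lem:score}
For every strategy, $\theta\in\Theta$, $p\ge2$ and $t\ge0$, we have $\E G_t^{\otimes2}=\E J_t$ and
\[
\|G_t\|_p+\Big\|J_t-\int_0^ti(\delta_u)\dd u\Big\|_p\le C\sqrt{1+t}.
\]
Moreover $|J_t-tI|\le C\int_0^t|e_u|\dd u+\xi_t$, where $\|\xi_t\|_p\le C\sqrt{1+t}$.
\end{lemma}

\begin{proposition}\label{prop:mle}
Under Algorithm~\ref{alg}, for all $\theta\in\Theta$, $p\ge2$ and $t>0$,
\[
\|\hat\theta_t-\theta\|_p+\|e_t\|_p\le C(1+t)^{-1/2}.
\]
For $t\ge1$, uniformly on compact subsets of the interior of $\Theta$,
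\[
\|\hat\theta_t-\theta-t^{-1}I^{-1}G_t\|_p=O(t^{-1}).
\]
\end{proposition}

The estimation error and the inventory are driven by the same fills. They decouple at the following rate.

\begin{lemma}\label{lem:decouple}
Under Algorithm~\ref{alg}, for all $\theta\in\Theta$, $q\in\Omega^Q$ and $t\ge1$,
\[
\PP(Q_t=q)=\pi(q)+O(t^{-1/2}),\qquad\E\big[\mathbf 1_{\{Q_t=q\}}G_t^{\otimes2}\big]=\pi(q)\,tI+O(t^{1/2}).
\]
\end{lemma}

\subsubsection*{Step 3: A weighted van Trees inequality}
A general strategy does not come with an estimator, and both its information and its inventory distribution depend on its quotes. The following inequality, proved in Appendix~\ref{app:vt}, applies directly to the loss. Weighted forms of the van Trees inequality go back to Bobrovsky, Mayer-Wolf and Zakai~\cite{BMZ}.

\begin{proposition}\label{prop:vt}
There is a constant $C_*$ with the following property. Let $\eta\in[0,1]$, $b\in[0,\frac14]$ and $\Phi_t=t^be^{-\eta\tilde D_t}$. Then, for every strategy, every prior $\rho$ and every $T\ge1$,
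\[
\int\E_\theta\Big[\int_1^T\Phi_t\Big(\tilde d_t-\frac{\Gamma(\theta)-C_*\eta}t\Big)\dd t\Big]\rho(\theta)\dd\theta\ge-C_*\big(1+\mathcal J(\rho)\big).
\]
\end{proposition}

\subsubsection*{Step 4: Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{gap} and Proposition~\ref{prop:mle}, $\E d_t\le C/(1+t)$. Lemma~\ref{lem:identity} then gives the first claim.

Now let $\theta$ range over a compact subset of the interior, and let $t\ge1$. Taylor's formula and Proposition~\ref{prop:mle} show that, on open sides, $e^s_t$ differs from $t^{-1}\nabla\psi^s(Q_t)^\top I^{-1}G_t$ by $O(t^{-1})$ in $L^2$. By \eqref{gap} and Lemma~\ref{lem:decouple},
\begin{align*}
\E d_t&=\frac1{2t^2}\E\big[G_t^\top I^{-1}H_{Q_t}I^{-1}G_t\big]+O(t^{-3/2})\\
&=\frac1{2t}\sum_q\pi(q)\tr(H_qI^{-1})+O(t^{-3/2})=\frac\Gamma t+O(t^{-3/2}).
\end{align*}
Lemma~\ref{lem:decouple} also gives $\E v(Q_T)=\pi(v)+O(T^{-1/2})$. The expansion follows from Lemma~\ref{lem:identity}, with
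\[
\Gamma_0=\E D_1+\int_1^\infty\Big(\E d_t-\frac\Gamma t\Big)\dd t+\pi(v)-v(q_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) follows from Proposition~\ref{prop:vt} with $\eta=b=0$, together with Lemma~\ref{lem:identity}, the bound $D_T\ge\tilde D_T$ and the boundedness of $v$.

For (ii), let $B$ be an open ball with closure in the interior of $\Theta$, and suppose $0<\beta'<\beta<\inf_B\Gamma$. Take a prior that is positive exactly on $B$. Choose $\eta\in(0,1]$ so small that $\beta+C_*\eta\le\inf_B\Gamma$ and $b:=\eta\beta\le\frac14$. Then $\Phi_1\le1$ and
\[
\frac{\mathrm d}{\mathrm dt}\Phi_t=-\eta\Phi_t\Big(\tilde d_t-\frac\beta t\Big)\le-\eta\Phi_t\Big(\tilde d_t-\frac{\Gamma(\theta)-C_*\eta}t\Big),\qquad\theta\in B .
\]
By Proposition~\ref{prop:vt}, $\int\E_\theta[\Phi_T]\rho\dd\theta\le1+C_*(1+\mathcal J(\rho))$ for all $T\ge1$. Markov's inequality gives
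\[
\int\PP_\theta(D_T\le\beta'\ln T)\rho(\theta)\dd\theta\le\big(1+C_*(1+\mathcal J(\rho))\big)\,T^{-\eta(\beta-\beta')}.
\]
The right side is summable along $T=2^n$, and $D_T$ is non-decreasing. By the Borel--Cantelli lemma, for almost every $\theta\in B$ we have $\liminf D_T/\ln T\ge\beta'$ $\PP_\theta$-a.s.

Apply this to all such balls with rational centre and radius, and to all rational $\beta',\beta$. Since $\Gamma$ is continuous, $D_T\ge0$ and $\partial\Theta$ is a null set, the first claim follows. The second follows from Fatou's lemma and Lemma~\ref{lem:identity}.
\end{proof}

\section{Explicit examples}\label{sec:examples}

\subsection{The dependence of the regret on model parameters}
In the setting of~\cite{CSST}, the coefficient $\Gamma$ does not involve $\underline K$, $\bar K$, the initial guess or the regulariser. These affect only $\Gamma_0$ and the remainder. By Theorem~\ref{thm:constant}, changing $\lambda^\pm$, $\phi$ or the inventory limits changes $\Gamma$ by at most an absolute factor. The simulations in \cite[Section~3]{CSST} were fitted better by $\ln^2T$ than by $\ln T$, with a coefficient that grew with $\bar K$ and with the error of the initial guess. By Theorem~\ref{thm:upper}, both observations are effects of the finite horizon.

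For closed forms, take $\phi=0$, so that $y=0$. Under (F) we get
\[
\Gamma(\kappa)=\frac1{2\kappa}
\]
for all arrival rates and inventory limits.

Suppose also that $\lambda^+=\lambda^-=\lambda$. Let $n=|\Omega^Q|\ge3$, and let $\vartheta$ be the angle $\pi/(n+1)$. Then $\varphi_q$ is proportional to $\sin((q-\underline q+1)\vartheta)$, and $\sum_q\varphi_q\varphi_{q-1}=\cos\vartheta$. The inequality $uu'\ln^2(u/u')\le(u-u')^2$ gives
\begin{equation}\label{xsq}
\langle x^2\rangle\le\frac{2(1-\cos\vartheta)}{\cos\vartheta}\le\frac{14}{(n+1)^2}.
\end{equation}
Under (M), Assumption~\ref{ass} holds by Remark~\ref{rem:ass}, and $\iota$ is smooth and even. Therefore
\begin{equation}\label{exM}
\Gamma(\kappa)=\frac{1-e^{-1}}{2\kappa}\big(1+O(n^{-2})\big),
\end{equation}
with an absolute implied constant.

\subsection{The value of observing market orders}
Keep $\phi=0$ and $\lambda^\pm=\lambda$, but let $\theta=(\ln\lambda,\kappa)$, so that the arrival rate is also unknown. The optimal depths are $(1\pm x_q)/\kappa$ and do not depend on $\lambda$. With $M=\sum_qm_q$, the only non-zero entry of $H$ is $H_{\kappa\kappa}=2M(1+\langle x^2\rangle)/\kappa^3$; see~\eqref{HI}. Under (M) the matrix $I$ is diagonal, so \eqref{exM} is unchanged. Under (F), \eqref{inforate} and \eqref{xsq} give
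\[
I=2M\begin{pmatrix}1&-1/\kappa\\-1/\kappa&(1+\langle x^2\rangle)/\kappa^2\end{pmatrix},\qquad
\Gamma=\frac1{2\kappa}\Big(1+\frac1{\langle x^2\rangle}\Big)\ge\frac{(n+1)^2}{28\kappa}.
\]
The regret is still logarithmic when the market orders are hidden, but its coefficient grows at least quadratically with the inventory range.

\section{Conclusion}
The cost of learning in the ergodic Avellaneda--Stoikov model is $\Gamma(\theta)\ln T+O(1)$, and maximum-likelihood quoting attains it. This answers the optimality question of~\cite{CSST} and removes the need for equal sensitivities, known arrival rates and observed market orders.

Our remainder terms depend on $\Theta$ and on the inventory limits, and we have not quantified the horizon at which the logarithmic term dominates. Under (M) we have also not treated parameters for which the constraint $\delta\ge0$ binds. A quote at depth zero is always filled and says nothing about $\kappa^\pm$, so exploration may be needed there.

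\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:hjb}}\label{app:hjb}
Let $F_q(v)$ be the right side of~\eqref{hjb}. It is unchanged when a constant is added to $v$. It is strictly decreasing in $v(q)$ and strictly increasing in the values of $v$ at the neighbours of $q$.

\emph{Existence.} The function $\max_qF_q(v)$ is continuous and tends to infinity when any increment of $v$ tends to $\pm\infty$. It therefore attains a minimum $\gamma$. Choose a minimiser for which the set $U=\{q:F_q(v)=\gamma\}$ has the fewest elements. If $U\ne\Omega^Q$, take $q\notin U$ adjacent to $U$ and lower $v(q)$ slightly. Then $F_q$ stays below $\gamma$, the values of $F$ at the neighbours of $q$ decrease, and the others do not change. This contradicts the minimality of $\gamma$ or of $U$.

\emph{Uniqueness.} Let $(\gamma,v)$ and $(\gamma',v')$ be solutions, and let $q$ maximise $v-v'$. Then $\gamma=F_q(v)\le F_q(v')=\gamma'$, and by symmetry $\gamma=\gamma'$. Equality forces the neighbours of $q$ to maximise $v-v'$ too. So $v-v'$ is constant.

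\emph{Smoothness.} The derivative of $(\gamma,v)\mapsto F(v)-\gamma\mathbf 1$ at the solution is $(\dot\gamma,\dot v)\mapsto\cL\dot v-\dot\gamma\mathbf 1$. If this vanishes, integration against $\pi$ gives $\dot\gamma=0$, and irreducibility shows that $\dot v$ is constant. The derivative is thus invertible on $\{\dot v(0)=0\}$, and the implicit function theorem applies.

\emph{Two values.} If $\psi^+$ or $\psi^-$ took only one finite value, all increments of $v$ would be equal. Both $r^+$ and $r^-$ would then be constant where their side is open. Equation~\eqref{hjb} would give $\gamma=r^+/\kappa^++r^-/\kappa^-$ at $q=0$ and $\gamma=r^+/\kappa^+-\phi\bar q^2$ at $q=\bar q$, which is impossible. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}
Let $\tilde N^j$ be the compensated counting processes. For predictable $z^j$ and $p\ge2$, Kunita's inequality \cite[Theorem~4.4.23]{App} states that
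\begin{equation}\label{kunita}
\E\Big|\sum_j\int_0^tz^j\dd\tilde N^j\Big|^p\le C\,\E\Big(\sum_j\int_0^t|z^j|^2\nu^j\dd u\Big)^{p/2}+C\,\E\sum_j\int_0^t|z^j|^p\nu^j\dd u .
\end{equation}
It applies because the $N^j$ can be obtained by thinning a Poisson random measure.

The score $G_t$ is such an integral, with $z^j=\nabla\ln\nu^j(\delta_u)$. For a fill, $z^j=a_s-\delta^sk_s$ and the intensity decays exponentially in $\delta^s$. For a miss, $z^j=a_s+k_s\delta^s/(e^{\kappa^s\delta^s}-1)$, which is bounded. So $\nu^j|z^j|^p\le C$ at all admissible depths. This gives $\|G_t\|_p\le C\sqrt{1+t}$, and the It\^o isometry gives $\E G_t^{\otimes2}=\E\int_0^ti(\delta_u)\dd u$.

Direct differentiation yields
\begin{equation}\label{J}
J_t=\begin{cases}
\displaystyle\sum_{s=\pm}\Big(t\lambda^sa_s^{\otimes2}+k_s^{\otimes2}\int_0^t\frac{(\delta^s_u)^2}{4\sinh^2(\kappa^s\delta^s_u/2)}\dd\bar N^s_u\Big)&\text{under (M)},\\[3mm]
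\displaystyle\int_0^ti(\delta_u)\dd u&\text{under (F)}.
\end{cases}
\end{equation}
The integrand in the first line is at most $(\kappa^s)^{-2}$. By~\eqref{inforate}, the compensator of $J_t$ is $\int_0^ti(\delta_u)\dd u$. With~\eqref{kunita}, this proves the first two claims.

For the last claim, let $h$ be a function on $\Omega^Q$ bounded uniformly in $\theta$. The Poisson equation $\cL\chi=h-\pi(h)$ has a solution that is bounded uniformly in $\theta$, by irreducibility and compactness. By~\eqref{lip},
\begin{equation}\label{poisson}
\big(h(Q_t)-\pi(h)\big)\dd t=\mathrm d\chi(Q_t)-\mathrm dM^\chi_t+O(|e_t|)\dd t .
\end{equation}
Here $M^\chi$ is a sum of integrals of bounded processes against $\tilde N^\pm$, so $\|M^\chi_t\|_p\le C\sqrt{1+t}$. Apply this to the entries of $i(\psi(q))$, whose $\pi$-mean is $I$. Then use \eqref{lip} to replace $i(\psi(Q_u))$ by $i(\delta_u)$. \qed

\subsection{Proof of Proposition~\ref{prop:mle}}\label{app:mle}
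Under Algorithm~\ref{alg} all open depths lie in $[\underline\delta,\bar\delta]$, and $|e_t|\le C|\hat\theta_t-\theta|$. As $\Theta$ is bounded, we may assume $t\ge1$.

\emph{Every inventory level is visited.} Fix an integer $n\ge0$. For $u\ge n$ let $P_q(u)=\PP(Q_u=q\mid\cF_n)$, with $P_q=0$ for $q\notin\Omega^Q$. The open fill intensities are bounded above and away from zero, so Dynkin's formula gives $P_q'\ge c(P_{q-1}+P_{q+1})-CP_q$. Induction on $m=|q-Q_n|$ yields $e^{C(u-n)}P_q(u)\ge(c(u-n))^m/m!$. Hence $\int_n^{n+1}P_q(u)\dd u\ge c$ for every $q\in\Omega^Q$.

\emph{Information grows linearly.} It follows that
\begin{equation}\label{excite}
\E\Big[\int_n^{n+1}i_\theta(\delta_u)\dd u\,\Big|\,\cF_n\Big]\succeq c\,\Id .
\end{equation}
Under (M), use the time spent at $q=0$, where both sides are open, and the second part of Lemma~\ref{lem:ident}. Under (F), the estimate is constant on $(n,n+1]$ and $\cF_n$-measurable, so the first part applies.

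The integrals in~\eqref{excite}, minus their conditional means, are bounded martingale differences. By Burkholder's inequality, the sum of the first $\lfloor t\rfloor$ of them is $O(\sqrt t)$ in every $L^p$. Lemma~\ref{lem:score} and Markov's inequality now show that, for a suitable $c$, the event $E_t=\{J_t(\theta)\succeq ct\,\Id\}$ satisfies $\PP(E_t^c)\le Ct^{-p}$ for every $p$.

By \eqref{J} and \eqref{inforate}, $J_t(\theta')$ is a weighted sum or integral of positive semidefinite matrices that do not depend on $\theta'$. The logarithms of the non-zero weights are uniformly Lipschitz in $\theta'\in\Theta$. Therefore
\begin{equation}\label{compare}
e^{-C|\theta'-\theta|}J_t(\theta)\preceq J_t(\theta')\preceq e^{C|\theta'-\theta|}J_t(\theta).
\end{equation}

\emph{Rate of convergence.} Let $\tau$ be the last update time before $t$. If there is none, take $\tau=0$ and replace $R$ by $-|\cdot-\hat\theta_0|^2$. Then $\hat\theta_t$ maximises $\ell_t+R_t$ over $\Theta$, where $R_t=R+\ell_\tau-\ell_t$. We have
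\[
B_t:=\sup_\Theta|\nabla R_t|\le C\Big(1+t-\tau+\sum_j(N^j_t-N^j_\tau)\Big).
\]
For integer updates, $t-\tau\le1$ and the intensities are bounded. For updates at market orders, the sum vanishes a.s.\ and $t-\tau$ has an exponential tail. In both cases $\|B_t\|_p\le C$.

Put $\Delta=\hat\theta_t-\theta$ and $\bar J=\int_0^1J_t(\theta+x\Delta)\dd x$, so that $\nabla\ell_t(\hat\theta_t)=G_t-\bar J\Delta$. Since $\Theta$ is convex, $\nabla(\ell_t+R_t)(\hat\theta_t)\cdot\Delta\ge0$. On $E_t$, this and \eqref{compare} give
\[
ct|\Delta|^2\le\Delta^\top\bar J\Delta\le(|G_t|+B_t)|\Delta| .
\]
On $E_t^c$ we use that $\Delta$ is bounded. Hence $\|\Delta\|_p\le Ct^{-1/2}$ for every $p$, which is the first claim.

\emph{Linearisation.} Let $\theta$ range over a compact subset of the interior. The first claim, Lemma~\ref{lem:score} and~\eqref{compare} give, for every $p$,
\[
\|\bar J-tI\|_p\le C\|\Delta\|_{2p}\|J_t\|_{2p}+\|J_t-tI\|_p=O(\sqrt t).
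\]
If $\hat\theta_t$ is interior, then $\nabla(\ell_t+R_t)(\hat\theta_t)=0$, and so $|tI\Delta-G_t|\le B_t+|\bar J-tI||\Delta|$. By the first claim, $\PP(\hat\theta_t\in\partial\Theta)$ decays faster than any power of $t$. H\"older's inequality now gives $\|tI\Delta-G_t\|_p=O(1)$, which is the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}
Suppose a row vector $y(t)$ indexed by $\Omega^Q$ satisfies $|y(0)|\le1$ and $y'=y\cL+O((1+t)^\beta)$, with $\beta=\pm\frac12$. Then
\begin{equation}\label{duhamel}
y(t)=\Big(\sum_qy_q(t)\Big)\pi+O\big((1+t)^\beta\big).
\end{equation}
To see this, multiply the variation of constants formula on the right by $\Id-\mathbf 1\pi$, and use $|e^{t\cL}(\Id-\mathbf 1\pi)|\le Ce^{-ct}$. This last bound is uniform in $\theta$ because the entries of $e^{\cL_\theta}$ are bounded away from zero.

By \eqref{lip} and Proposition~\ref{prop:mle}, $y_q(t)=\PP(Q_t=q)$ satisfies the hypothesis with $\beta=-\frac12$. This proves the first claim.

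For the second, let $\mathbf 1_q$ be the indicator of $q$, and let $Q^j$ be the inventory after an event of type $j$. With $z^j$ as in Appendix~\ref{app:score}, the drift of $\mathbf 1_q(Q_t)G_t^{\otimes2}$ is
\[
\sum_j\nu^j\Big[\mathbf 1_q(Q^j)(G_t+z^j)^{\otimes2}-\mathbf 1_q(Q_t)\big(G_t^{\otimes2}+z^jG_t^\top+G_t(z^j)^\top\big)\Big].
\]
By~\eqref{lip}, this equals $(\cL\mathbf 1_q)(Q_t)G_t^{\otimes2}+O(|e_t||G_t|^2+|G_t|+1)$. The error has mean $O(\sqrt{1+t})$, and the moment bounds on $G$ make the remaining local martingale a martingale. So \eqref{duhamel} applies with $\beta=\frac12$ to each entry of $y_q(t)=\E[\mathbf 1_q(Q_t)G_t^{\otimes2}]$. Finally, $\sum_qy_q(t)=\E J_t=tI+O(\sqrt t)$ by Lemma~\ref{lem:score} and Proposition~\ref{prop:mle}. \qed

\subsection{Proof of Proposition~\ref{prop:vt}}\label{app:vt}
In this proof $t\ge1$, and constants do not depend on $\eta$, $b$ or $\rho$. Write $\bE[\cdot]=\int\E_\theta[\cdot]\rho(\theta)\dd\theta$ and $\Xi=1+|\nabla\ln\rho(\theta)|$. Then $1\le\bE\Xi\le\bE\Xi^2\le2(1+\mathcal J(\rho))$. Define
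\[
\Sigma_t=G_t-\eta\nabla\tilde D_t,\qquad Z^s_t=t^{-1}\nabla\psi^s(Q_t)^\top I^{-1}\Sigma_t,\qquad h(q)=\tr(H_qI^{-1}),
\]
with $Z^s_t=0$ on a closed side. Note that $\pi(h)=2\Gamma$. We abbreviate $w^s=w^s(Q_t)$.

By \eqref{gap} and the Cauchy--Schwarz inequality, $\eta|\nabla\tilde D_t|\le C\sqrt t\,(\eta\tilde D_t)^{1/2}$. The function $x^{p/2}e^{-x}$ is bounded on $[0,\infty)$, so Lemma~\ref{lem:score} gives
\begin{equation}\label{tiltmom}
\E_\theta\big[\Phi_t|\Sigma_t|^p\big]\le Ct^{b+p/2},\qquad\E_\theta\big[\Phi_t|Z_t|^p\big]\le Ct^{b-p/2},\qquad p=1,2,3 .
\end{equation}

\emph{A pointwise bound.} On a bounded interval of $x$ we have $g(x)\ge c_1x^2$ with $0<c_1\le\frac12$, and $g(x)\ge x^2/2-C|x|^3$. For such $x$ and all $z\in\R$,
\[
g(x)\ge xz-\tfrac12z^2+\tfrac{c_1}8(x-z)^2-C|z|^3 .
\]
Indeed, if $|z|\le c_1|x|/2$, the right side is at most $c_1x^2$. Otherwise $|x|^3\le C|z|^3$, and we use $\frac12x^2=xz-\frac12z^2+\frac12(x-z)^2$. Taking $x=\kappa^se^s_t$ and $z=\kappa^sZ^s_t$ gives
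\begin{equation}\label{fenchel}
\tilde d_t\ge\sum_sw^se^s_tZ^s_t-\frac12\sum_sw^s(Z^s_t)^2+c|e_t-Z_t|^2-C|Z_t|^3 .
\end{equation}

\emph{Integration by parts in $\theta$.} Fix $\theta'\in\Theta$, and let $L_t(\theta)$ be the density of $\PP_\theta$ with respect to $\PP_{\theta'}$ on $\cF_t$. Then $\nabla(\Phi_tL_t)=\Phi_tL_t\Sigma_t$. Let $V$ be an $\cF_t$-measurable vector field that is $C^1$ in $\theta$. Along almost every path, $\int\dv(\rho\Phi_tL_tV)\dd\theta=0$. Taking expectations under $\PP_{\theta'}$ gives
\begin{equation}\label{ibp}
\bE[\Phi_tV\cdot\Sigma_t]=-\bE\big[\Phi_t(\dv V+V\cdot\nabla\ln\rho)\big].
\end{equation}
We use this twice. In both cases Fubini's theorem applies by \eqref{tiltmom} and Lemma~\ref{lem:score}.

First take $V=t^{-1}\sum_sw^se^s_tI^{-1}\nabla\psi^s(Q_t)$. The clipped quote does not depend on $\theta$, so $\nabla e^s_t=-\nabla\psi^s(Q_t)$. Hence $\dv V=-h(Q_t)/t+O(|e_t|/t)$, and
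\begin{equation}\label{ibp1}
\bE\Big[\Phi_t\sum_sw^se^s_tZ^s_t\Big]\ge\frac1t\bE[\Phi_th(Q_t)]-\frac Ct\bE\big[\Xi\Phi_t|e_t|\big].
\end{equation}
Next take $V=t^{-2}K\Sigma_t$ with $K=I^{-1}H_{Q_t}I^{-1}$. Then
\[
\dv V=-t^{-2}\tr\big(K(J_t+\eta\nabla^2\tilde D_t)\big)+O(t^{-2}|\Sigma_t|).
\]
We have $\tr(KI)=h(Q_t)$ and $|\nabla^2\tilde D_t|\le Ct$. The last claim of Lemma~\ref{lem:score}, the bound $\Phi_t\le t^b$ and \eqref{tiltmom} now give
\begin{equation}\label{ibp2}
\bE\Big[\Phi_t\sum_sw^s(Z^s_t)^2\Big]\le\frac1t\bE\big[\Phi_t(h(Q_t)+C\eta)\big]+\frac C{t^2}\bE\Big[\Phi_t\int_0^t|e_u|\dd u\Big]+Ct^{b-3/2}\bE\Xi .
\end{equation}

\emph{Integration in time.} Define the finite quantities
\[
X=\int_1^Tt^{-1}\bE\big[\Xi\Phi_t|e_t|\big]\dd t,\qquad Y=\int_1^T\bE\big[\Phi_t|e_t-Z_t|^2\big]\dd t .
\]
Since $\Phi_t\le(t/u)^b\Phi_u$ for $t\ge u\ge1$, exchanging the order of integration gives
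\begin{equation}\label{hardy}
\int_1^Tt^{-2}\bE\Big[\Phi_t\int_0^t|e_u|\dd u\Big]\dd t\le C+\tfrac43X .
\end{equation}
On $[1,\infty)$ the process $\Phi_t/t$ is adapted, continuous and non-increasing, with values in $(0,1]$. Multiply \eqref{poisson} by it and integrate over $[1,T]$. The martingale term has mean zero. The integral against $\mathrm d\chi(Q_t)$ is at most $3\max|\chi|$ in absolute value, by integration by parts. Hence
\begin{equation}\label{avg}
\Big|\int_1^Tt^{-1}\bE\big[\Phi_t(h(Q_t)-2\Gamma)\big]\dd t\Big|\le C+CX .
\end{equation}
Now multiply \eqref{fenchel} by $\Phi_t$, apply $\bE$ and integrate over $[1,T]$. Use \eqref{tiltmom}, \eqref{ibp1}--\eqref{avg} and $\int_1^\infty t^{b-3/2}\dd t\le4$. This gives
\begin{equation}\label{almost}
\int_1^T\bE\Big[\Phi_t\Big(\tilde d_t-\frac{\Gamma-C\eta}t\Big)\Big]\dd t\ge cY-CX-C\,\bE\Xi .
\end{equation}

It remains to absorb $X$. Since $|e_t|\le|e_t-Z_t|+|Z_t|$, the Cauchy--Schwarz inequality and \eqref{tiltmom} give
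\[
X\le\Big(Y\,\bE\Xi^2\int_1^\infty t^{b-2}\dd t\Big)^{1/2}+C\,\bE\Xi .
\]
By Young's inequality, the right side of~\eqref{almost} is at least $-C\,\bE\Xi^2\ge-2C(1+\mathcal J(\rho))$. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
\emph{The formula.} We use the linearisation of Gu\'eant, Lehalle and Fernandez-Tapia~\cite{GLF}; see also \cite[Theorem~9]{CSST}. Set $\varphi=0$ outside $\Omega^Q$. Substitution shows that \eqref{hjb} is solved by $\gamma=\mu/\kappa$ and $e^{\kappa v(q)}=(\lambda^+/\lambda^-)^{q/2}\varphi_q/\varphi_0$. Thus
\[
\kappa\psi^+(q)=1+x_q,\qquad\kappa\psi^-(q-1)=1-x_q,\qquad r^\pm(q)=\alpha\varphi_{q\mp1}/\varphi_q .
\]
Detailed balance gives $\pi(q)=\varphi_q^2$ and $\pi(q)r^+(q)=\pi(q-1)r^-(q-1)=m_q$. The eigenvalue equation reads
\begin{equation}\label{rsum}
r^+(q)+r^-(q)=\mu+\kappa\phi q^2,\qquad\text{where }\mu\le2\alpha .
\end{equation}

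Let a dot denote $\kappa\,\mathrm d/\mathrm d\kappa$. Differentiating \eqref{rsum} and multiplying by $\pi(q)$, we obtain
\[
m_{q+1}\dot x_{q+1}-m_q\dot x_q=\pi(q)(\dot\mu+\kappa\phi q^2),
\]
where the terms with $m_{\underline q}$ and $m_{\bar q+1}$ are zero. Summing over $\Omega^Q$ gives $\dot\mu=-\kappa\phi\sum_n\pi(n)n^2$. Summing over the levels from $q$ upwards then gives $\dot x_q=y_q$. Therefore
\[
\kappa^2\partial_\kappa\psi^+(q)=-1-(x_q-y_q),\qquad\kappa^2\partial_\kappa\psi^-(q-1)=-1+(x_q-y_q).
\]
In \eqref{Gamma}, pair the ask at $q$ with the bid at $q-1$. This yields
\begin{equation}\label{HI}
H=\frac2{\kappa^3}\sum_qm_q\big(1+(x_q-y_q)^2\big),\qquad I=\frac2{\kappa^2}\sum_qm_q\,\iota(x_q),
\end{equation}
which proves the formula for $\Gamma$.

\emph{Log-concavity of $\varphi$.} We use a discrete form of an argument of Brascamp and Lieb~\cite{BL}. Call a non-negative sequence $u$ log-concave if its support is a finite interval and $u_q^2\ge u_{q-1}u_{q+1}$ for all $q$. The convolution of two such sequences is log-concave~\cite{Hog}.

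For $0<\epsilon\le1/\alpha$, let $T_\epsilon$ convolve a sequence with $(\alpha\epsilon,1,\alpha\epsilon)$ and then multiply it by $\mathbf 1_{\Omega^Q}(q)e^{-\epsilon\kappa\phi q^2}$. This map preserves log-concavity, and on $\R^{\Omega^Q}$ it equals $\Id+\epsilon A+O(\epsilon^2)$. So $e^{tA}\mathbf 1=\lim_nT_{t/n}^n\mathbf 1$ is log-concave. The same holds for $\varphi$, which is a positive multiple of $\lim_{t\to\infty}e^{-t\mu}e^{tA}\mathbf 1$. Consequently $r^+$ is non-decreasing and $r^-$ is non-increasing on $\Omega^Q$.

\emph{The bounds.} Both $r^+$ and $r^-$ have $\pi$-mean $M=\sum_qm_q$. Fix $q>\underline q$ and put $P^\pm=\sum_{l\ge q}\pi(l)(r^\pm(l)-M)$. By monotonicity, $P^+\ge0\ge P^-$. Also
\[
P^+-P^-=\sum_{l\ge q}(m_l-m_{l+1})=m_q,\qquad P^++P^-=-m_qy_q,
\]
the second identity by~\eqref{rsum}. Since $|P^++P^-|\le P^+-P^-$, we get $|y_q|\le1$.

The vector $(1,x-y)$ is the image of $(1,x)$ under a shear whose squared singular values are the roots of $z^2-(2+y^2)z+1$. For $|y|\le1$ this gives
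\[
\frac{3-\sqrt5}2\le\frac{1+(x-y)^2}{1+x^2}\le\frac{3+\sqrt5}2 .
\]
Under (M), Assumption~\ref{ass} gives $|x_q|<1$, and $u^2\le u^2/(1-e^{-u})\le u^2+u$ for $u>0$. So in both cases $1+x_q^2\le\iota(x_q)\le2(1+x_q^2)$. Inserting these bounds in~\eqref{HI} completes the proof. \qed

\end{document}
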